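# A half-speed law for minimum-time speed planning under jerk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jerk is bounded, the fastest motion along a path drops below the speed limit exactly where that limit is lowest. We determine how deep these dips can be. For every position-dependent speed limit and all constant acceleration and jerk bounds, each interior local minimum of the optimal speed is at least half of the limit at a nearby point. More precisely, between consecutive contacts with the limit, at speeds $v_1$ and $v_2$, the speed is at least $(1/v_1+1/v_2)^{-1}$. Both bounds are sharp. They fail completely for a position-dependent jerk bound: an arbitrarily small variation can make the optimal vehicle stop. We also consider constant bounds on all derivatives up to any order $n$. There, outside an initial and a final phase, the speed never falls below a fraction of the lowest limit which depends on $n$ only. The main tool is a minimum principle for the partial sums of the Hamiltonian.

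## 1. Introduction

The motion of a vehicle is often planned in two stages. A collision-free path is chosen first, and then one decides how fast to travel along it. For an automated warehouse vehicle, the second stage is a minimum-time problem in which curvature and safety rules set a position-dependent speed limit. If the only other bound is on acceleration, the optimal profile is the largest feasible one [2], and its interior local minima lie on the limit.

A bound on jerk changes this picture. Consolini, Locatelli and Minari [1] observed that their computed profiles fall *below* the limit in the slowest parts of the path (see their Figure 1 and Experiment 4). Such a dip lets the vehicle enter a slow zone while still braking and leave it while already accelerating. It is the qualitative difference they identify between their solutions and those of the heuristic in [3], which are 5–10% worse.

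In this paper we ask how deep an optimal dip can be. A deeper dip allows a larger exit acceleration, and a full stop allows the largest. Thus, it is not clear that any positive lower bound exists.

### Problem Statement

Let $s_f$ be the length of the path and let $V:[0,s_f]\to(0,\infty)$ be the speed limit. We only assume that $V$ is lower semicontinuous, and we set $m=\min V>0$. The position along the path is $x(t)$, $t\in[0,T]$. We write $x_j=x^{(j)}$, $v=x_1$ and $a=x_2$.

**Problem 1 (acceleration and jerk constraints).** Minimize $T$ over $x\in W^{3,\infty}(0,T)$ such that
$$x(0)=0,\quad x(T)=s_f,\quad v(0)=v(T)=0,$$
$$0\le v\le V(x),\qquad |a|\le A,\qquad |x_3|\le J .$$

This is the continuous problem of [1], written in the time domain and with discontinuous jerk allowed. We also consider its extension to any order $n\ge3$.

**Problem 2 (constraints of order $n$).** Minimize $T$ over $x\in W^{n,\infty}(0,T)$ such that
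$$x(0)=0,\quad x(T)=s_f,\quad x_j(0)=x_j(T)=0\quad(1\le j<n),$$
$$0\le v\le V(x),\qquad |x_j|\le B_j\quad(2\le j\le n).$$

All bounds are positive constants. For $n=3$ we identify $(B_2,B_3)=(A,J)$, so that the two problems differ only in whether the end accelerations are free.

Along a feasible motion, $v^2$ is a $2B_2$-Lipschitz function of position. Hence the speed constraint passes to uniform limits, and optimal motions exist by the Arzelà–Ascoli theorem.

A *contact* is a time at which $v=V(x)$. An open time interval without contacts is called *free*.

### Main result

**Theorem 1.** *Consider an optimal motion for Problem 1, or for Problem 2 with $n=3$.*

*(i) If $v$ has a local minimum $v_0$ at $y\in(0,T)$, there is a contact $t$ such that*
$$|t-y|\le\sqrt{2v_0/J},\qquad V(x(t))\le 2v_0 .$$
*In particular, $v_0\ge m/2$.*

*(ii) If $0<t_1<t_2<T$ and $(t_1,t_2)$ is free, then*
$$\frac1{v(t)}\le\frac1{v(t_1)}+\frac1{v(t_2)},\qquad t\in[t_1,t_2].$$

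Section 5 shows that both speed bounds are sharp, and that a non-constant jerk bound can force a stop.

**Theorem 2.** *For each $n\ge3$ there is $c_n>0$, depending only on $n$, with the following property. Given $m,B_2,\dots,B_n$, there is $\tau_0$, independent of $s_f$ and of the shape of $V$, such that every optimal motion for Problem 2 satisfies*
$$v(y)\ge c_n\,m,\qquad y\in[\tau_0,T-\tau_0].$$
*Moreover, let $y$ be such a time with $v(y)<m$. If $I$ is the component of $\{v<m\}$ containing $y$, and $\delta$ is the distance from $y$ to the ends of $I$, then*
$$v(y)\ge \frac{\delta}{|I|+\delta}\,m. \tag{1}$$

Thus, at the midpoint of such a dip the speed is at least $m/3$, whatever the order. We do not determine the best $c_n$ for $n\ge4$. All results concern the continuous problems, not their discretizations.

### Comparison with existing literature

The closest works are [1], [4] and [5]. In [1] the dips are observed numerically. Consolini and Locatelli [4] introduce a convex relaxation of a discretized problem and prove its exactness under additional assumptions. Chen and Ding [5] derive from that relaxation a sign test on the multipliers, which certifies global optimality for a given instance. They also obtain a pointwise *upper* bound on the optimal profile by dropping the positive jerk constraints. For $n=3$, inequality (6) below is a continuous-time counterpart of the multiplier conditions in [4, 5]. Here it is proved for all instances and all orders.

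Pham and Pham [6] study switches and singularities of third-order profiles. For integrator chains with constant box constraints, the third-order switching surfaces are described in [7]. Wang et al. [8] show that optimal controls can switch infinitely often from order four on. For this reason, our proofs never assume finitely many switches or contacts. We know of no earlier lower bound on the depth of the dips' minimum speed, even for $n=3$.

We use the maximum principle with state constraints [9]. The transformation in Appendix A is the trace of a function of a rank-one perturbation of a $2\times2$ matrix. Its derivative formula is of Daleckii–Krein type, and the positivity behind it is an elementary case of a theorem of Heinävaara [10].

### Statement of contribution

We give the sharp depth of the dips found in [1] and a uniform speed bound for every order. Both follow from Proposition 3, which states that all partial sums of the Hamiltonian are nonnegative.

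## 2. A minimum principle based on truncated Hamiltonians

In Sections 2–4, $x$ is an optimal motion for Problem 1 or Problem 2.

**Proposition 1.** *It holds that $v>0$ on $(0,T)$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *There are a constant $H\ge0$, functions $q_1,\dots,q_n$ of bounded variation, and finite measures $\mu_1,\dots,\mu_{n-1}$, not all zero, such that*
$$dq_1=-\frac av\,d\mu_1,\qquad dq_{j+1}=-q_j\,dt+d\mu_j\quad(1\le j<n), \tag{2}$$
$$q_nx_n=B_n|q_n|,\qquad \sum_{j=1}^nq_jx_j=H\qquad\text{a.e.} \tag{3}$$
*The measure $\mu_1$ is nonnegative and carried by the contacts. For $j\ge2$, it holds that $x_j\,d\mu_j=B_j\,d|\mu_j|$. At an end where $a\ne0$, which can only occur in Problem 1, the corresponding value $q_3(0-)$ or $q_3(T+)$ is zero.*

*Proof.* See Appendix B. ∎

These conditions are invariant under time reversal, which multiplies $x_j$ and $q_j$ by $(-1)^{j-1}$. We define the *truncated Hamiltonians*
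$$\Theta_k=\sum_{j=1}^kq_jx_j,\qquad k=1,\dots,n-1 .$$

**Lemma 1.** *It holds that*
$$d\Theta_1=x_2\,(q_1\,dt-d\mu_1),\qquad d\Theta_k=q_kx_{k+1}\,dt\quad(2\le k<n). \tag{4}$$
*Moreover, $q_n$ is continuous, $\Theta_{n-1}=H-B_n|q_n|$, and every $\Theta_k$ is nonnegative at $0$ and $T$.*

*Proof.* By (2), $d\Theta_1=-x_2\,dq_2$. If $d\Theta_{k-1}=-x_k\,dq_k$ with $k<n$, the product rule gives $d\Theta_k=q_kx_{k+1}\,dt$. When $k+1<n$, this equals $-x_{k+1}\,dq_{k+1}$, because $x_{k+1}=0$ wherever $|x_k|=B_k$. This proves (4) by induction.

The formula for $\Theta_{n-1}$ follows from (3), so $|q_n|$ has equal one-sided limits. An interior upward jump of $q_n$ would thus make $q_n>0$, and $x_n=B_n$, just after a time at which $x_{n-1}=B_{n-1}$. This is infeasible. Downward jumps, and jumps from the zero end value in Problem 1, are excluded in the same way.

At an end with $a=0$, all $\Theta_k$ vanish. At any other end, $\Theta_1=0$ and $\Theta_2=H$. ∎

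**Proposition 3.** *For $k=1,\dots,n-1$, it holds that $\Theta_k\ge0$ on $[0,T]$. Moreover, $H>0$.*

*Proof.* Let $\theta$ be the smallest one-sided limit of any $\Theta_k$, and assume by contradiction that $\theta<0$. By Lemma 1 it is attained at an interior time $t_*$. Let $k$ be the smallest index attaining it there. We will show that $\Theta_{k+1}$ takes a still smaller value.

Write (4) as $d\Theta_k=x_{k+1}\,d\omega$, where $d\omega=q_k\,dt$ if $k\ge2$ and $d\omega=q_1\,dt-d\mu_1$ if $k=1$. We first check that $\omega$ has a constant strict sign near $t_*$.

- If $k\ge2$, then $q_kx_k=\Theta_k-\Theta_{k-1}$ is negative and bounded away from zero near $t_*$. Since $x_k$ is continuous, $q_k$ has constant sign.
- If $k=1$, then $a(t_*)=0$. Indeed, if $a(t_*)>0$, then $q_1$ is negative and nonincreasing to the right of $t_*$, while $v$ increases, so that $\Theta_1<\theta$ there. The case $a(t_*)<0$ is symmetric. By (2), $q_1$ is therefore continuous and negative at $t_*$, and $\omega$ is negative nearby.

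Let $i>k$ be the first index with $x_i(t_*)\neq0$. If there is none below $n$, then $B_n|q_n(t_*)|=H-\theta>0$. In that case $x_n$ is a nonzero constant near $t_*$, and we take $i=n$. In all cases,
$$x_{k+1}(t)\sim\gamma\,(t-t_*)^r,\qquad r=i-k-1,\quad\gamma\ne0 .$$
Since $\Theta_k$ has a minimum at $t_*$, the exponent $r$ is odd and $\gamma$ has the sign of $\omega$. It follows that $k+1<n$, that $\Theta_{k+1}(t_*)=\theta$, and that $x_{k+2}$ has the sign of $\gamma$ on both sides of $t_*$.

Next, $\gamma q_{k+1}$ is strictly decreasing near $t_*$. For $k=1$ this follows from $dq_2=-d\omega$. For $k\ge2$ we have $dq_{k+1}=-d\omega+d\mu_k$. The function $\gamma x_k$ has a strict local minimum at $t_*$, so only its lower bound can be active nearby. Hence $\gamma\mu_k\le0$ there, and the claim follows.

Therefore, $\dot\Theta_{k+1}=q_{k+1}x_{k+2}$ is positive just before $t_*$ or negative just after it. In both cases $\Theta_{k+1}$ takes a value below $\theta$, a contradiction.

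Finally, assume that $H=0$. Then $\Theta_{n-1}\ge0$ gives $q_n=0$. If $q_{k+1}=\dots=q_n=0$ for some $k\ge2$, then $d\mu_k=q_k\,dt$, so that
$$0\le\Theta_{k-1}=-q_kx_k=-B_k|q_k|,$$
and $q_k=0$. By induction $q_2=\dots=q_n=0$, and then $q_1v=H=0$. Thus, all multipliers vanish, which is impossible. ∎

From now on we normalize $H=1$ and write $E=q_1$, $p=-q_2$. We have obtained
$$dE=-\frac av\,d\mu_1,\qquad dp=E\,dt-d\mu_1,\qquad E\ge0,\qquad Ev\ge pa, \tag{5}$$
$$B_n|q_n|\le1 . \tag{6}$$

## 3. The problem with acceleration and jerk constraints

In this section $n=3$, so that
$$dq_3=p\,dt+d\mu_2,\qquad J|q_3|=1-(Ev-pa). \tag{7}$$
We first describe the shape of a dip.

**Lemma 2.** *Let $v$ have a local minimum $v_0$ in a free interval $(t_1,t_2)$, and shift time so that it occurs at $0$. On this interval, $E$ is a positive constant and $p=E\,(t-c)$ for some $c$. If $c\ge0$, then $x_3=J$ on $(t_1,0)$ and, with $r=-t_1$,*
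$$r^2+2cr\le 2v_0/J . \tag{8}$$
*If $c\le0$, the time-reversed statement holds on $(0,t_2)$.*

*Proof.* By (5), $E$ is constant on $(t_1,t_2)$. We have $a(0)=0$. Moreover, $q_3(0)\ge0$, since otherwise $x_3=-J$ near the minimum.

Assume that $E=0$. By (7), $Jq_3(0)=1$, so $a$ changes sign at $0$ from negative to positive. Since $p$ is constant and $pa\le0$, we get $p=0$. As long as $a$ remains positive, also beyond $t_2$, the function $E$ is nonincreasing and nonnegative. Hence $E$, $\mu_1$ and $p$ remain zero, $Jq_3$ remains equal to $1$, and $a$ keeps increasing. The vehicle would never come to rest. Thus, $E>0$, and $p$ has the stated form.

Now let $c\ge0$. On $(t_1,0)$ we have $p<0$, and $\mu_2\le0$ wherever $a<A$. Moving backward from $0$, (7) shows that $q_3$ is positive and increasing as long as $a<A$. But then $x_3=J$ and $a=Jt<0$, so this continues down to $t_1$. At $t_1$, the inequality $Ev\ge pa$ reads
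$$v_0+Jr^2/2\ge Jr(r+c),$$
which is (8). ∎

*Proof of Theorem 1.* (i) If $y$ is a contact, we take $t=y$. Otherwise, we apply Lemma 2 to the maximal free interval containing $y$. By time reversal we may assume $c\ge0$. Then (8) gives $r\le\sqrt{2v_0/J}$ and
$$0<v(t_1)=v_0+Jr^2/2\le2v_0 .$$
Since $v(t_1)>0$, the time $t_1$ is not the start of the motion. Hence it is a contact.

(ii) We may assume that the minimum $v_0$ of $v$ over $[t_1,t_2]$ is attained in the interior, since otherwise the claim is obvious. We use the notation of Lemma 2, with $c\ge0$, and set $r^*=2v_0/(Jr)$. Then (8) reads $2c\le r^*-r$.

Let $t_3$ be the first time in $(0,t_2]$ at which $a=-A$, or $t_3=t_2$ if there is none. On $(0,t_3)$ we have $\mu_2\ge0$, so (6) and (7) give
$$1\ge Jq_3(t)\ge 1-Ev_0+JE\left(\frac{t^2}2-ct\right)\ge1+\frac{JE}2\,(t-r^*)(t+r).$$
Therefore $t_3\le r^*$, and $v(t_3)\le v_0+J(r^*)^2/2$.

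We claim that $v(t_2)\le v(t_3)$. Otherwise $a(t_3)=-A$, and $v$ attains its minimum over $[t_3,t_2]$ at an interior time $y'$. By Lemma 2, the jerk equals $J$ on $(t_1,y')$ or on $(y',t_2)$. The first case is impossible, since $a(0)=0>a(t_3)$. In the second case, $a(t_2)\le A$ gives
$$v(t_2)\le v(y')+A^2/(2J).$$
On the other hand, raising the acceleration from $-A$ to $0$ takes a time of at least $A/J$, so that
$$v(y')\le v(t_3+A/J)\le v(t_3)-A^2/(2J).$$
Together these inequalities prove the claim. It follows that
$$\big(v(t_1)-v_0\big)\big(v(t_2)-v_0\big)\le\frac{Jr^2}2\cdot\frac{J(r^*)^2}2=v_0^2,$$
which is equivalent to $1/v_0\le1/v(t_1)+1/v(t_2)$. ∎

## 4. Speed planning under constraints of general order

In this section we consider Problem 2. Dips no longer have an explicit shape, and we replace Lemma 2 by an integral inequality. We set $d\mu_n=q_n\,dt$, so that $x_j\,d\mu_j=B_j\,d|\mu_j|$ for $2\le j\le n$. We need two preliminary observations.

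First, no state constraint is active on an open initial interval whose length depends only on $n$, $m$ and the bounds. There $q_n$ is a polynomial of degree less than $n$, bounded by (6), and $q_j=\pm q_n^{(n-j)}$. The same holds at the final time. Hence
$$|q_j(0)|,\ |q_j(T)|\le K,\qquad K=K(n,m,B_2,\dots,B_n). \tag{9}$$

Second, call a time *regular* if $x$ is a polynomial near it and all $q_j$ are continuous at it. Regular times are dense in free intervals. Indeed, given a free interval, let $k$ be the largest index such that $q_k$ is not a.e. zero on it. Then $d\mu_k=q_k\,dt$ there, so $k\ge2$. On a subinterval where $q_k$ has constant sign, $x_k$ is constant.

For a fixed time $y$, we write $\tau=t-y$, $v_0=v(y)$, and
$$\bar x_1=v_0,\qquad \bar x_j(t)=(j-1)\int_0^1r^{j-2}x_j(y+r\tau)\,dr\quad(2\le j\le n).$$
For $j\geq 2$, $\bar x_j$ is an average of $x_j$, so that $|\bar x_j|\le B_j$.

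**Lemma 3.** *There is $\tau_*$, depending only on $n$, $m$ and the bounds, with the following property. Let $y\in[\tau_*,T-\tau_*]$ be regular, and let $v<m$ on $I=(y-d_-,y+d_+)$. Denote by $E_0$ the constant value of $E$ on $I$, and set*
$$S=\sum_{j=2}^n\int_0^T\frac{j\,(B_j-|\bar x_j|)}{\tau^2}\,d|\mu_j|\ \ge0 .$$
*Then*
$$S+\int_{[0,T]\setminus I}\frac{(m-v_0)\,d\mu_1+v_0E\,dt}{\tau^2}+\frac{mK}{y^2}+\frac{mK}{(T-y)^2}<v_0E_0\left(\frac1{d_-}+\frac1{d_+}\right). \tag{10}$$

*Proof.* Let $e_j=x_j-\bar x_j$. Integration by parts and differentiation give
$$\tau\,\bar x_{j+1}=j\,e_j,\qquad \tau\,\dot{\bar x}_j=(j-1)\,e_j .$$
Let $M=\sum_{j=1}^nq_j\bar x_j$. By (3), $1-M=\sum_jq_je_j$. Using (2), we obtain
$$\tau\,dM=v_0\tau\,dE+\sum_{j=1}^nj\,e_j\,d\mu_j-(1-M)\,dt .$$
Hence, on each side of $y$, the function
$$Z=\frac{1-M+v_0E}{\tau}=\frac1\tau\Big(1-\sum_{j=2}^nq_j\bar x_j\Big)$$
satisfies
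$$-dZ=\frac1{\tau^2}\Big(v_0E\,dt+\sum_{j=1}^nj\,e_j\,d\mu_j\Big). \tag{11}$$

We have $e_1\ge m-v_0$ at contacts, and $e_j\,d\mu_j\ge(B_j-|\bar x_j|)\,d|\mu_j|$ for $j\ge2$. Since $y$ is regular, each $e_j/\tau$ is a polynomial near $y$. Thus, $Z-v_0E_0/\tau$ is continuous at $y$. We integrate (11) over $|\tau|>h$ and let $h\to0$. The terms $2v_0E_0/h$ cancel, leaving
$$S+\int_{[0,T]\setminus I}\frac{(m-v_0)\,d\mu_1+v_0E\,dt}{\tau^2}+Z(T)-Z(0)\le v_0E_0\left(\frac1{d_-}+\frac1{d_+}\right).$$

At $t=0$ and $t=T$, the boundary conditions give $|\bar x_j|=(j-1)!\,v_0|\tau|^{1-j}$. By (9) and $v_0<m$, we have $\tau Z=1+O(1/|\tau|)$ there. For $\tau_*$ large enough, it follows that $Z(T)>mK/(T-y)^2$ and $-Z(0)>mK/y^2$. ∎

We use (10) twice, first to bound the duration of a dip and then to bound its depth. We recall the standard interpolation inequality on an interval of length $h$:
$$\|f^{(i)}\|_\infty\le C\big(h^{-i}\|f\|_\infty+h^{k-i}\|f^{(k)}\|_\infty\big),\qquad 0\le i\le k<n, \tag{12}$$
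where $C$ depends only on $n$. Let
$$\ell=\max_{2\le j\le n}(m/B_j)^{1/(j-1)} .$$
Then $m\le B_j\ell^{j-1}$ for all $j\geq2$, with equality for at least one index.

**Lemma 4.** *There is $N\geq1$, depending only on $n$, such that $v<m$ cannot hold throughout an open interval $I\subset[\tau_*,T-\tau_*]$ of length $L=N\ell$.*

*Proof.* Assume that $I$ is such an interval. Choose a regular $y$ in its middle third, and let $I'$ be its last sixth. On $I'$ we have $L/6\le\tau\le L$.

Applying (12) to $v$ with $h=\ell$ gives $|x_{j-1}|\le2CB_j\ell$ on $I$, for $2\le j\le n$. Hence, on $I'$,
$$|\bar x_j|=\frac{(j-1)|e_{j-1}|}{\tau}\le\frac{24nC}{N}B_j\le\frac{B_j}2,$$
provided that $N\ge48nC$. All terms on the left of (10) are nonnegative, so
$$\sum_{j=2}^nB_j|\mu_j|(I')\le L^2S<6mE_0L. \tag{13}$$
In particular, $E_0>0$.

By (2), we have $E_0=\sum_{j=2}^n(-1)^{j-1}\mu_j^{(j-1)}$ on $I'$, in the sense of distributions. We test this identity with a rescaled bump function $\phi$ supported in $I'$, with $\int\phi=L$ and $|\phi^{(i)}|\le C'L^{-i}$ for $i<n$. Here $C'$ depends only on $n$. Since $L^{1-j}\le B_j/(mN)$, (13) gives
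$$E_0L\le C'\sum_{j=2}^nL^{1-j}|\mu_j|(I')<\frac{6C'}N\,E_0L .$$
This is impossible if $N\ge6C'$. ∎

**Lemma 5.** *In Lemma 3, assume also that $v=m$ at both ends of $I$. Then (1) holds, with $\delta=\min\{d_-,d_+\}$.*

*Proof.* Let $\kappa=(m-v_0)/v_0$. If (1) fails, then $\kappa>|I|/\delta\ge2$.

By (5), on $I$ we have $(p/v)^{\textstyle\cdot}=(Ev-pa)/v^2\ge0$. Comparing $y$ with the left end of $I$ gives
$$\frac{p(y)}{v_0}\ge\frac{p(y)-E_0d_-}{m},$$
that is, $\kappa p(y)\ge-E_0d_-$. Thus, at the right end $t_+=y+d_+$,
$$\kappa\,p(t_+-)\ge E_0(\kappa d_+-d_-)\ge E_0d_+ . \tag{14}$$

For $t>y$, define
$$W=\min\left\{\frac E\tau,\ \frac{\kappa p}{\tau^2}\right\}.$$
We claim that, on $[t_+,T]$,
$$dW\ge-\frac{\kappa\,d\mu_1+E\,dt}{\tau^2}. \tag{15}$$
To see this, take $t+\mu_1([t_+,t])$ as the independent variable and interpolate linearly across atoms. All functions involved become Lipschitz. Relations (5) persist, because $Ev-pa$ is constant across each atom. It is then enough to check each branch of the minimum where it is active.

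- Where $\kappa p<E\tau$, we have
$$dW=\frac{\kappa(E\,dt-d\mu_1)}{\tau^2}-\frac{2\kappa p}{\tau^3}\,dt\ge\frac{(\kappa-2)E\,dt-\kappa\,d\mu_1}{\tau^2}.$$
- Where $\kappa p\ge E\tau>0$, (5) gives $a/v\le E/p\le\kappa/\tau$. Then (15) follows from
$$dW=-\frac{a}{v\tau}\,d\mu_1-\frac E{\tau^2}\,dt .$$
- Where $\kappa p\ge E\tau=0$, we have $W=0$, so the derivative of $W$ vanishes almost everywhere on this set.

By (14), $W(t_+-)=E_0/d_+$. By (9), $v_0W(T)\le mK/(T-y)^2$. Integrating (15), we obtain
$$\int_{[t_+,T]}\frac{(m-v_0)\,d\mu_1+v_0E\,dt}{\tau^2}+\frac{mK}{(T-y)^2}\ge\frac{v_0E_0}{d_+}.$$
Time reversal gives the analogous inequality to the left of $I$. The sum of the two contradicts (10). ∎

*Proof of Theorem 2.* Set $\tau_0=\tau_*+N\ell$. Let $y\in[\tau_0,T-\tau_0]$ with $v(y)<m$. By Lemma 4, the component $I$ has length less than $N\ell$. Hence it lies in $[\tau_*,T-\tau_*]$, and $v=m$ at its ends. Lemma 5 gives (1) at the regular times of $I$, and thus at $y$ by continuity.

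Choose $j$ with $m=B_j\ell^{j-1}$. By (12), on $I$,
$$|a|\le C\left(\frac m{|I|}+|I|^{j-2}B_j\right)\le\frac{C''m}{|I|},\qquad C''=C(1+N^{n-1}).$$
If $v(y)\le m/2$, it follows that $\delta\ge|I|/(2C'')$. By (1), we can take $c_n=\min\{1/2,\ 1/(1+2C'')\}$. ∎

## 5. Extremal examples

We now return to Problem 1 and choose units so that $J=1$. Both examples have a short slow zone between two stretches of length $D$, on which the limit is a constant $v_{\max}$.

Consider one outer stretch. Assume that the vehicle leaves the zone with speed $u$ and acceleration $b$, and has zero speed after a time $\theta$. The nonnegative function $1-x_3$ is at most $2$ and satisfies
$$\int_0^\theta(\theta-t)(1-x_3)\,dt=Q,\qquad Q=u+b\theta+\theta^2/2 .$$
The distance covered is largest when this function is concentrated at the end, that is, when the jerk is $+1$ and then $-1$. This largest distance is
$$\mathcal D(\theta,u,b)=u\theta+\frac{b\theta^2}2+\frac{\theta^3}6-\frac{Q^{3/2}}3 .$$
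At $u=b=0$ we have $\partial_\theta\mathcal D=\partial_b\mathcal D>0$ for every $\theta>0$. By the implicit function theorem, for small $(u,b)$ the time needed for the stretch is at least a smooth function
$$\Phi(u,b)=\Phi(0,0)-b+O(u+b^2). \tag{16}$$
We fix $D$ so small that the two-arc motion from $(0,0)$ satisfies the bounds $A$ and $v_{\max}$ strictly. Then $\Phi(u,b)$ is attained for all small $u,b\ge0$.

Let $u_-$ and $u_+$ be the entry and exit speeds of the zone, $b_-$ the entry deceleration, $b_+$ the exit acceleration, and $t_z$ the time spent in the zone. If the jerk bound in the zone is $R\ge1$ and the limit there is small, then
$$T\ge\Phi(u_-,b_-)+\Phi(u_+,b_+)+t_z,\qquad Rt_z\ge b_-+b_+,\qquad b_\pm^2\le2Ru_\pm . \tag{17}$$
The last inequality holds because otherwise Taylor's formula would give a negative speed within a time $\sqrt{2u_\pm/R}$ (immediately, if $u_\pm=0$).

**Proposition 4.** *The factor $1/2$ and the bound (ii) in Theorem 1 are sharp. The latter is sharp for every ratio of the two end speeds.*

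*Proof.* Fix $V_1,V_2>0$. For $0\le\beta\le\min\{V_1,V_2\}$, let $r_i=\sqrt{2(V_i-\beta)}$. The arc $v=\beta+t^2/2$, $t\in[-r_1,r_2]$, covers the distance
$$\Lambda(\beta)=\sum_{i=1}^2\left(\beta r_i+\frac{r_i^3}6\right),\qquad \Lambda'(\beta)=(r_1+r_2)\left(\frac12-\frac\beta{r_1r_2}\right).$$
Thus, $\Lambda$ has a unique maximum, at $\beta_*=(1/V_1+1/V_2)^{-1}$.

Take a zone of length $\varepsilon^3\Lambda(\beta_*)$. Let the limit be $\varepsilon^2V_1$ at its left end, $\varepsilon^2V_2$ at its right end, and $\varepsilon^2\max\{V_1,V_2\}$ in between. By (16), crossing the zone along the rescaled arc with $\beta=\beta_*$ gives a total time $2\Phi(0,0)+O(\varepsilon^2)$. By (17) with $R=1$, every optimal motion therefore has $b_\pm=O(\varepsilon)$ and
$$0\le\int_{\text{zone}}(1-x_3)\,dt=t_z-b_--b_+=O(\varepsilon^2).$$

Rescale time by $\varepsilon$ and speed by $\varepsilon^2$. As $\varepsilon\to0$, every limit point of the optimal zone crossings is an arc of a parabola $v=\beta+t^2/2$, with $\beta\ge0$ by (17). This arc covers the distance $\Lambda(\beta_*)$, and its end speeds are at most $V_1$ and $V_2$. Hence $\Lambda(\beta_*)\le\Lambda(\beta)$. It follows that $\beta=\beta_*$ and that the arc is all of $[-r_1,r_2]$.

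In its interior, this arc stays strictly below the limit. So (ii) becomes an equality as $\varepsilon\to0$ and $t_1,t_2$ approach the ends of the zone. For $V_1=V_2$, the ratio of the lowest speed in the zone to $m$ tends to $1/2$. ∎

In [1] it is remarked that the algorithm extends to non-constant bounds. The next result shows that the optimal motions can then be very different.

**Proposition 5.** *For every $R>1$ there is an instance with a positive, piecewise constant speed limit, and a position-dependent jerk bound taking only the values $J$ and $RJ$, whose optimal motion stops in the middle of the path.*

*Proof.* Give the zone the jerk bound $R$, a small constant limit $m$, and the length $\frac23m\sqrt{2m/R}$. The arc $v=Rt^2/2$ crosses it with $u_\pm=m$ and $b_\pm=b_0=\sqrt{2Rm}$, and it stops at the center.

Let $\Psi(u,b)=\Phi(u,b)+b/R$. This crossing gives the total time $2\Psi(m,b_0)$. By (17), an optimal motion takes at least $\Psi(u_-,b_-)+\Psi(u_+,b_+)$.

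Since $R>1$, near the origin we have $\partial_b\Psi\le-\gamma<0$ and $|\partial_u\Psi|\le\Gamma$, for some constants $\gamma,\Gamma$. If $u\le m$ and $b^2\le2Ru$, then $|b|\le b_0$ and
$$m-u\le\frac{b_0^2-b^2}{2R}\le b_0(b_0-b).$$
Therefore,
$$\Psi(u,b)-\Psi(m,b_0)\ge(\gamma-\Gamma b_0)(b_0-b).$$
For small $m$, optimality forces $b_\pm=b_0$, $u_\pm=m$ and $Rt_z=2b_0$. Thus, the optimal motion follows the arc $v=Rt^2/2$. ∎

## Appendix A. Proof of Proposition 1

Assume that the vehicle stops at an interior time. We shift time and position so that the motion is defined on $[-T_1,T_2]$ and $x(0)=v(0)=0$. Since $v\ge0$, also $a(0)=0$. By optimality, $v$ does not vanish identically on either side of $0$.

For small $\varepsilon>0$, let $\lambda_\pm(t)$ be the roots of $\lambda^2-t\lambda-\varepsilon=0$. Their derivatives are positive and sum to one. Define
$$X(t)=x(\lambda_+(t))+x(\lambda_-(t)),\qquad t\in\left[-T_1+\frac\varepsilon{T_1},\ T_2-\frac\varepsilon{T_2}\right].$$
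On this interval both roots lie in $[-T_1,T_2]$, and $\dot X\ge0$.

We first show that $|X^{(j)}|\le B_j$ for $2\le j\le n$. The function
$$G(z,t)=\frac z{z^2-tz-\varepsilon}=\sum_\pm\frac{\dot\lambda_\pm}{z-\lambda_\pm}$$
satisfies $\partial_tG=G^2$. If $x$ is a polynomial, integration around both roots gives
$$X^{(j)}=\frac{(j-1)!}{2\pi i}\oint v(z)\,G^j\,dz=\sum_{\sigma\in\{+,-\}^j}\dot\lambda_{\sigma_1}\cdots\dot\lambda_{\sigma_j}\,(j-1)!\,v[\lambda_{\sigma_1},\dots,\lambda_{\sigma_j}],$$
where the brackets denote divided differences. By the mean value theorem for divided differences, this is a convex combination of values of $x_j$. The bound for general $x$ follows by polynomial approximation.

Next, we restore the boundary conditions. Let $\lambda$ be the root of larger modulus and $\lambda_*$ the other one. Choose a smooth function $\chi$ with values in $[0,1]$, independent of $\varepsilon$, which equals $1$ near $0$ and vanishes near both ends. We can require $\dot\chi$ to be supported in a compact subset of $\{v>0\}$. Set
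$$Y=x(\lambda)+\chi\,x(\lambda_*).$$
Near $0$ we have $Y=X$. Near the ends, $Y$ is a smooth reparameterization of $x$, so it satisfies the boundary conditions.

Away from $t=0$, the function $\lambda_*$ and all its derivatives are $O(\varepsilon)$. Since $x$ vanishes to third order at $0$, the function $x(\lambda_*)$ and its first $n$ derivatives are $O(\varepsilon^3)$ there. This has three consequences.

- We have $|Y^{(j)}|\le B_j+O(\varepsilon^3)$ for $2\le j\le n$.
- We have $\dot Y\ge0$. The only possibly negative term is $\dot\chi\,x(\lambda_*)=O(\varepsilon^3)$, and on its support $v(\lambda)\dot\lambda$ is bounded away from zero.
- We have $\dot Y\le(1+O(\varepsilon^3))\,V(Y)$. In a small fixed neighborhood of $0$, $\dot Y<m$. Elsewhere, $Y=x(\lambda)+O(\varepsilon^3)$ and $\dot Y\le v(\lambda)+O(\varepsilon^3)$. The claim follows because $v^2$ is Lipschitz in position and $V\ge m$.

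Slowing $Y$ down by a factor $1+O(\varepsilon^3)$ thus gives a feasible motion. Its duration is
$$T-\varepsilon\left(\frac1{T_1}+\frac1{T_2}\right)+O(\varepsilon^3)<T,$$
which contradicts optimality. ∎

## Appendix B. Proof of Proposition 2

We use the following standard form of the maximum principle [9]. Consider a locally time-optimal trajectory of a smooth system $\dot\xi=f(\xi,u)$, with compact control set and finitely many $C^1$ state constraints $h_i(\xi)\le0$. There are $H\ge0$, a covector $q$ of bounded variation, and nonnegative measures $\nu_i$ carried by $\{h_i=0\}$, not all zero, such that
$$dq=-q\,f_\xi\,dt+\sum_i\nabla h_i\,d\nu_i,\qquad q\cdot f(\xi,u)=\max_{u'}\,q\cdot f(\xi,u')=H\quad\text{a.e.}$$
The component of $q(0-)$ or $q(T+)$ associated with a free end coordinate is zero.

We apply it with $\xi=(x,x_1,\dots,x_{n-1})$ and $u=x_n$. In Problem 1, we fix any end acceleration which is zero along the optimal motion. Two reductions are needed.

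*The speed limit.* By Proposition 1, the optimal speed is a $C^1$ function $\hat v(s)$ of position on $(0,s_f)$. The function $V-\hat v$ is nonnegative and lower semicontinuous. A partition of unity therefore gives $g\in C^1$ with $\hat v\le g\le V$, which equals $\hat v$ exactly at the contact positions. Near the ends we take $g=m$. The motion remains optimal under the constraint $v\le g(x)$, and at contacts $g'=\hat v'=a/v$.

*The constraint $v\ge0$.* This constraint is inactive on compact subsets of $(0,T)$. Near an end where $a\ne0$, it holds for all nearby motions satisfying the boundary conditions.

Consider instead an end at complete rest, say $t=0$. No state constraint is active on some interval $(0,h]$. On each $[h',h]$ with $h'>0$, the maximum principle shows that $x_n$ is $B_n$ times the sign of a nonzero polynomial of degree less than $n$. Hence $x_n$ switches at most $n-1$ times in $(0,h]$, and it equals $B_n$ on an initial arc.

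After the usual change of time variable which fixes the interval, we restrict the control to $[0,B_n]$ on that arc. This enforces $v\ge0$ there. It does not weaken the maximum condition, because $B_n$ maximizes $q_nu$ over $[0,B_n]$ only if $q_n\ge0$. The final time is treated symmetrically.

The constraint $v\ge0$ can now be omitted without losing local optimality. The maximum principle gives (2) and (3), where $\mu_1$ is the multiplier of $v\le g(x)$ and, for $j\geq2$, $\mu_j$ is the difference of the multipliers of $x_j\le B_j$ and $-x_j\le B_j$. ∎
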